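# Least squares and unit root testing in a spatial unilateral autoregressive model with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order unilateral autoregression on $\mathbb Z^d$, $d\ge2$, whose coefficients are drawn independently at each site and may have either sign. Under moment assumptions and a non-lattice condition on the coefficients, we find the rate and the limit law of the least squares estimator of the mean coefficients in every stable model. Stability means here that some moment of the impulse response decays exponentially. If $\kappa$ is the critical order of such moments, the estimator is asymptotically normal for $\kappa\ge4$, has a $\kappa/2$-stable limit for $2\le\kappa<4$, and is inconsistent for $\kappa<2$. In the plane, with nonnegative coefficients of means $\alpha$ and $\beta$, the unit root case $\alpha+\beta=1$ has $\kappa=1$. Hence, however small the variance of the coefficients is, the known normal limit with scaling factor $n^{5/4}$ gives way to convergence of the unscaled estimator to a random limit. A weighted estimator yields a valid unit root test with normal critical values.

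## 1. Introduction

Let $d\ge2$, let $e_1,\dots,e_d$ be the unit vectors, and put $t(v):=v_1+\dots+v_d$ and $L_m:=\{v\in\mathbb Z^d:t(v)=m\}$. We are concerned with the process

$$
X_v=\begin{cases}C_v^\top Y_v+\varepsilon_v,& t(v)\ge1,\\ 0,& t(v)=0,\end{cases}
\qquad Y_v:=(X_{v-e_1},\dots,X_{v-e_d})^\top, \tag{1.1}
$$

under the following conditions.

**(M)** The $\mathbb R^d$-valued field $\{C_v:v\in\mathbb Z^d\}$ and the real field $\{\varepsilon_v:v\in\mathbb Z^d\}$ are i.i.d., independent of each other, and have moments of all orders. Moreover, $\mathsf E\varepsilon_0=0$ and $\operatorname{Var}\varepsilon_0=1$.

**(N)** There is $u\in\mathbb R^d$ with nonzero coordinates such that the ratios of the elements of $\mathcal S:=\{s>0:su\in\operatorname{supp}C_0\}$ generate a dense subgroup of $(0,\infty)$.

Write $\theta:=\mathsf EC_0$ and $\Omega:=\operatorname{Cov}C_0$. Condition (N) holds if $C_0$ has a density. It also holds if $C_0=\xi\theta$, where $\xi$ has a density and the coordinates of $\theta$ are nonzero. It allows $\Omega$ to be arbitrarily small.

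The process is observed on $T_n:=\{v:t(v)\ge1,\ \max_iv_i\le n\}$, which has $N\asymp n^d$ elements. The least squares estimator (LSE) of $\theta$ is

$$
\widehat\theta_n:=A_n^{-1}\sum_{v\in T_n}X_vY_v,\qquad A_n:=\sum_{v\in T_n}Y_vY_v^\top .
$$

For $d=2$ and constant coefficients $C_v=(\alpha,\beta)^\top$, the model is stable when $\varrho:=|\alpha|+|\beta|<1$. Its variances were analysed by Paulauskas (2007), and its LSE by Baran, Pap and van Zuijlen (2007). Baran, Pap and Sikolya (2012) proved that $n^{5/4}(\widehat\varrho_n-1)$ is asymptotically normal if $\varrho=1$ and $\alpha\beta\neq0$, which gives a spatial unit root test. Normal limits in related models were obtained by Bhattacharyya et al. (1997) and by Baran and Pap (2012). In all of these papers the coefficients are exactly the same at every site.

For time series, random coefficient autoregressions (Nicholls and Quinn, 1982) and stochastic unit roots (Granger and Swanson, 1997) are classical. Their stationary solutions have power tails by the theorems of Kesten (1973) and Goldie (1991). Tails of this kind can make sample autocorrelations converge to random limits (Davis and Mikosch, 1998; Borkovec, 2001).

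That theory relies on products of random matrices of fixed size. In (1.1) their role is played by the impulse response $Z(v,w)$. It vanishes unless $v\ge w$ coordinatewise, and is otherwise defined by

$$
Z(w,w):=1,\qquad Z(v,w):=\sum_{i=1}^dC_{v,i}Z(v-e_i,w)\quad(v\neq w).
$$

Thus $Z(v,w)$ is the partition function of a directed polymer with signed weights. Put

$$
\Lambda(s):=\lim_{m\to\infty}\frac1m\log\mathsf E\Big(\sum_{w\in L_{-m}}|Z(0,w)|\Big)^s,
\qquad \kappa:=\sup\{s>0:\Lambda(s)<0\}\in[0,\infty], \tag{1.2}
$$

where $\sup\emptyset:=0$. We call the model *stable* if $\kappa>0$. For constant coefficients in the plane $\Lambda(s)=s\log\varrho$, so this extends the usual notion. In a stable model the recursion has the stationary solution $\bar X_v:=\sum_wZ(v,w)\varepsilon_w$, with regressors $\bar Y_v$. Models with $\kappa=0$ are not treated in this paper.

**Theorem 1.1.** *Assume (M), (N) and $\kappa>0$. Then, as $n\to\infty$,*

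$$
\begin{aligned}
N^{1/2}(\widehat\theta_n-\theta)&\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}\Xi\,\Sigma^{-1})&&\text{if }4<\kappa\le\infty,\\
(N/\log N)^{1/2}(\widehat\theta_n-\theta)&\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}\Xi_*\Sigma^{-1})&&\text{if }\kappa=4,\\
N^{1-2/\kappa}(\widehat\theta_n-\theta)&\xrightarrow{\mathcal D}\Sigma^{-1}D&&\text{if }2<\kappa<4,\\
(\log N)(\widehat\theta_n-\theta)&\xrightarrow{\mathcal D}\Sigma_*^{-1}D&&\text{if }\kappa=2,\\
\widehat\theta_n-\theta&\xrightarrow{\mathcal D}A^{-1}D&&\text{if }0<\kappa<2.
\end{aligned}
$$

*The positive definite matrices $\Sigma,\Xi,\Sigma_*,\Xi_*$ and the strictly $\kappa/2$-stable variables $D$ and $(A,D)$ are given in (1.4)–(1.6) below. Each of the five limit laws has a density on $\mathbb R^d$.*

The unit root case in the plane falls into the last regime.

**Theorem 1.2.** *Let $d=2$, assume (M) and (N), and let $C_0$ have nonnegative coordinates. Write $\theta=(\alpha,\beta)^\top$, $\varrho:=\alpha+\beta$ and $\widehat\varrho_n:=(1,1)\widehat\theta_n$.*

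*(i) If $\varrho=1$, then the model is stable with $\kappa=1$, and $\widehat\varrho_n$ converges in distribution to an absolutely continuous random variable. In particular, $n^{5/4}|\widehat\varrho_n-1|\xrightarrow{\mathsf P}\infty$.*

*(ii) Let $C_0=\xi\theta$ and let the model be stable, as it is whenever $\varrho\le1$. Then $\widehat\varrho_n$ is consistent if and only if $\varrho<1$ and*

$$
\operatorname{Var}(\xi)\,(\sigma_{\alpha,\beta}^2-1)\le1,\qquad
\sigma^2_{\alpha,\beta}:=\big((1-(\alpha+\beta)^2)(1-(\alpha-\beta)^2)\big)^{-1/2}.
$$

So the two-sided test based on the $n^{5/4}$ law rejects the true hypothesis $\varrho=1$ with probability tending to one. A valid test is obtained by weighting, as in the time series work of Schick (1996). With $\omega_v:=(1+|Y_v|^2)^{-1}$ and sums over $T_n$, let

$$
\widetilde A_n:=\sum\omega_vY_vY_v^\top,\qquad
\widetilde\theta_n:=\widetilde A_n^{-1}\sum\omega_vX_vY_v,
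$$

$$
\widetilde V_n:=\widetilde A_n^{-1}\Big(\sum\omega_v^2(X_v-\widetilde\theta_n^\top Y_v)^2Y_vY_v^\top\Big)\widetilde A_n^{-1}.
$$

**Theorem 1.3.** *Assume (M), (N) and $\kappa>0$. There is a positive definite matrix $\widetilde V$ such that $N^{1/2}(\widetilde\theta_n-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\widetilde V)$ and $N\widetilde V_n\xrightarrow{\mathsf P}\widetilde V$. In particular, in the situation of Theorem 1.2(i), with $b=(1,1)^\top$,*

$$
(b^\top\widetilde\theta_n-1)\big/(b^\top\widetilde V_nb)^{1/2}\xrightarrow{\mathcal D}\mathcal N(0,1).
$$

In the plane this rate is $n$, and in general it cannot be improved. Indeed, let $C_0=\xi\theta$ with $\xi$ lognormal, and fix $\alpha/\beta$. The sample is a function of $(\varrho\xi_v,\varepsilon_v)_{v\in T_n}$, so the Kullback–Leibler divergence between its laws under $\varrho$ and under $1$ is $O(n^2\log^2\varrho)$.

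To describe the limits in Theorem 1.1 we need the joint law of the large values of the field. For $y\in\mathbb R^{\mathbb Z^d}$ put $y_{v\bullet}:=(y_{v-e_1},\dots,y_{v-e_d})^\top$.

**Proposition 1.4.** *Assume (M), (N) and $0<\kappa<\infty$. There is a nonzero, $\sigma$-finite, translation invariant measure $\nu$ on $\mathbb R^{\mathbb Z^d}\setminus\{0\}$, with $\nu(\lambda\,\cdot)=\lambda^{-\kappa}\nu$ for $\lambda>0$, such that*

$$
\lim_{x\to\infty}x^\kappa\,\mathsf E\phi(\bar X/x)=\int\phi\,\mathrm d\nu \tag{1.3}
$$

*whenever $\phi$ is bounded and continuous, depends on finitely many coordinates, and vanishes when all of them are small. For $\nu$-almost every $y$, the values $y_v$ decay exponentially as $v\to\infty$.*

Define

$$
\Sigma:=\mathsf E(\bar Y_0\bar Y_0^\top),\qquad \Xi:=\mathsf E\big((1+\bar Y_0^\top\Omega\bar Y_0)\bar Y_0\bar Y_0^\top\big), \tag{1.4}
$$

$$
\Sigma_*:=\int_{|y_{0\bullet}|>1}\frac{y_{0\bullet}y_{0\bullet}^\top}{|y_{0\bullet}|^2}\,\mathrm d\nu,\qquad
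\Xi_*:=\int_{|y_{0\bullet}|>1}\frac{(y_{0\bullet}^\top\Omega y_{0\bullet})\,y_{0\bullet}y_{0\bullet}^\top}{|y_{0\bullet}|^4}\,\mathrm d\nu. \tag{1.5}
$$

Let $\chi$ be the continuous function that equals $0$ on $[0,1]$, equals $1$ on $[2,\infty)$, and is linear in between. Put

$$
\Gamma(y):=\sum_vy_{v\bullet}y_{v\bullet}^\top,\qquad
\Psi_\delta(y):=\sum_v\chi(|y_{v\bullet}|/\delta)\,(y_v-\theta^\top y_{v\bullet})\,y_{v\bullet},\qquad \Psi:=\lim_{\delta\to0}\Psi_\delta .
$$

Let $y^{(j)}$ be the points of a Poisson process with intensity $\nu^*(\mathrm dy):=y_0^2\big(\sum_vy_v^2\big)^{-1}\nu(\mathrm dy)$. Then

$$
A:=\sum_j\Gamma(y^{(j)}),\qquad D:=\lim_{\delta\to0}\sum_j\Psi_\delta(y^{(j)}). \tag{1.6}
$$

We shall see that the limit exists in distribution for $\kappa<4$, and that both $A$ and $D$ exist almost surely for $\kappa<2$.

Now $\widehat\theta_n-\theta=A_n^{-1}D_n$, where

$$
D_n:=\sum_{v\in T_n}\zeta_vY_v,\qquad \zeta_v:=X_v-\theta^\top Y_v=(C_v-\theta)^\top Y_v+\varepsilon_v .
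$$

Theorem 1.1 therefore reduces to the following two statements, in which (M), (N) and $\kappa>0$ are assumed.

**Proposition 1.5.** *If $\kappa>2$, then $A_n/N\xrightarrow{\mathsf P}\Sigma$. If $\kappa=2$, then $A_n/(N\log N)\xrightarrow{\mathsf P}\Sigma_*$. Both limits are positive definite.*

**Proposition 1.6.** *(i) If $\kappa>4$, then $N^{-1/2}D_n\xrightarrow{\mathcal D}\mathcal N(0,\Xi)$. If $\kappa=4$, then $(N\log N)^{-1/2}D_n\xrightarrow{\mathcal D}\mathcal N(0,\Xi_*)$. Both covariance matrices are positive definite.*

*(ii) If $\kappa<4$, then $N^{-2/\kappa}D_n\xrightarrow{\mathcal D}D$, and $D$ is strictly $\kappa/2$-stable with a density.*

*(iii) If $\kappa<2$, then $N^{-2/\kappa}(A_n,D_n)\xrightarrow{\mathcal D}(A,D)$. This pair is strictly $\kappa/2$-stable, $A$ is almost surely positive definite, and $D$ has a conditional density given $A$.*

The closest result to Proposition 1.4 that we can cite is due to Junk and Lacoin (2024). They determine, up to constant factors, the tail of the partition function of a polymer with positive weights in the weak disorder phase. We borrow from them the idea of controlling the overshoot at a first passage time. Homogeneous harmonic functions are used for random matrices by Kesten (1973) and by Guivarc'h and Le Page (2016), and Step 2 of Section 3 is a variant of the martingale proof of the Choquet–Deny theorem. The passage from tails to Poisson clusters follows the method of Davis and Hsing (1995), developed for fields by Basrak and Planinić (2021).

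## 2. Results on the dependence structure

Conditions (M) and (N) are assumed throughout. We write $|v|$ for the $\ell^1$ norm of a site, and use the Euclidean norm for other vectors. Positive constants $K,c$ may change from line to line. They may depend on a fixed test function or on a fixed finitely supported function $f$.

For $0<q\le1$ and an $\mathbb R^k$-valued function $g$ on a set of sites, let $\|g\|:=(\sum_v|g(v)|^q)^{1/q}$. The space $\ell^q$ of such functions on $L_0$ is complete and separable in the metric $\|g-g'\|^q$. We identify the layers $L_m$ with $L_0$ by translation. For $g\in\ell^q$ put

$$
Z^g_w:=\sum_{v\in L_0}g(v)Z(v,w),\qquad g_m:=Z^g|_{L_{-m}} .
$$

Then $g_m=\Pi_m\cdots\Pi_1g$, where the $\Pi_m$ are independent copies of the operator

$$
(\Pi g)(w):=\sum_iC_{w+e_i,i}\,g(w+e_i).
$$

Let $\iota$ be the indicator of the origin. Subadditivity of $\|\cdot\|^q$ and Minkowski's inequality give

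$$
\mathsf E\|g_m\|^s\le\|g\|^s\,\mathsf E\|\iota_m\|^s,\qquad s\ge q. \tag{2.1}
$$

So $\mathsf E\|\iota_m\|^s$ is submultiplicative in $m$. Since $\iota_m$ has polynomially many nonzero entries, the limit in (1.2) exists, and it does not change if the sum is replaced by $\|\iota_m\|$ or $\|\iota_m\|_\infty$. The function $\Lambda$ is finite and convex, and $\Lambda(s)/s$ is nondecreasing. Hence $\Lambda<0$ on $(0,\kappa)$, and $\Lambda(\kappa)=0$ if $0<\kappa<\infty$.

Until the end of Section 5 assume $\kappa>0$, and fix $q<\min(1,\kappa)$. Then $\mathsf E\|\iota_m\|^s$ decays exponentially for $q\le s<\kappa$, and so $\mathsf E\|Z^\iota\|^s<\infty$. If the weights $z_w$ are functions of the coefficients, then, as in (2.1),

$$
\mathsf E\Big(\Big|\sum_wz_w\varepsilon_w\Big|^s\,\Big|\,C\Big)\le\|z\|^s\,\mathsf E|\varepsilon_0|^s,\qquad s\ge q. \tag{2.2}
$$

For $0\le m\le\infty$ let $X_v^{(m)}:=\sum_{t(w)>t(v)-m}Z(v,w)\varepsilon_w$. Thus $X_v=X_v^{(t(v))}$, $\bar X_v=X^{(\infty)}_v$, and

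$$
\mathsf E|\bar X_v-X_v^{(m)}|^q\le Ke^{-cm},\qquad \sup_m\mathsf E|X_v^{(m)}|^s<\infty\quad(0<s<\kappa). \tag{2.3}
$$

In the rest of this section and in Section 3 we assume $\kappa<\infty$ and put $p:=\kappa+1$. The basic estimate says that large responses at two distant sites rarely occur together.

**Lemma 2.1.** *There is $c_0>0$ with the following property. Let $f$ be finitely supported, $t(w)\le t(v)\le0$, $r:=\lfloor|v-w|/(4d)\rfloor$ and $z>0$. Then*

$$
\mathsf P\big(|Z^f_v|\wedge|Z^f_w|>z\big)\le Ke^{-c_0r}\,\mathsf P(|Z^f_v|>z)+\sum_{w'\ge w,\ t(w')=t(w)+r}\mathsf P\big(|Z^f_{w'}|>ze^{c_0r}\big).
$$

*Proof.* Bounded values of $r$ are covered by the choice of $K$. If $t(w)+r>0$ and the left side is positive, then $|v-w|\le2r+\operatorname{diam}(\operatorname{supp}f)$, so $r$ is bounded. We may thus assume $r\ge1$ and $t(w)+r\le0$. Then

$$
Z^f_w=\sum_{w'}Z^f_{w'}Z(w',w).
$$

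The variable $W:=\sum_{w'}|Z(w',w)|$ satisfies $\mathsf EW^q\le\mathsf E\|\iota_r\|^q\le Ke^{-cr}$. Hence $\mathsf P(W>e^{-c_0r})\le Ke^{-c_0r}$ for a small $c_0$.

As $t(w)\le t(v)$, some coordinate satisfies $v_i-w_i\ge|v-w|/(2d)>r$. Now $W$ involves only coefficients at sites whose $i$th coordinate is at most $w_i+r$, whereas $Z_v^f$ involves only sites whose $i$th coordinate is at least $v_i$. So the two are independent. Finally, $|Z^f_w|>z$ implies that $W>e^{-c_0r}$ or $\max_{w'}|Z^f_{w'}|>ze^{c_0r}$. $\square$

Fix $\eta>0$ with $8d\eta<c_0\min(1,\kappa)$. We measure the spread of a function $g$ by

$$
V_s(g):=\sum_{v,w}e^{\eta|v-w|}\big(|g(v)|\wedge|g(w)|\big)^s,\qquad s\in\{\kappa,p\}.
$$

If $|g|$ is maximal at $v^*$, then

$$
|g(w)|^s\le V_s(g)e^{-\eta|w-v^*|},\qquad\text{and hence}\qquad \|g\|^{2s}\le K\|g\|_\infty^sV_s(g)\le KV_s(g)^2. \tag{2.4}
$$

In particular, each set $\{V_s\le M\}$ is contained, up to translations, in a compact subset of $\ell^q$.

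**Lemma 2.2.** *For finitely supported $f$ we have $\sup_m\mathsf EV_\kappa(f_m)<\infty$. There is a translation invariant function $h$ on $\ell^q$, uniformly continuous on bounded sets, such that for $\lambda>0$*

$$
\mathsf Eh(\Pi g)=h(g),\qquad h(\lambda g)=\lambda^\kappa h(g),\qquad c\|g\|_\infty^\kappa\le h(g)\le K\|g\|^\kappa .
$$

*Proof.* Put $\mu_m:=\mathsf E\|\iota_m\|_\infty^\kappa$. We first show that cancellations cost only a constant factor:

$$
\mathsf E\|g_m\|_\infty^\kappa\ge c\|g\|_\infty^\kappa\,\mu_m. \tag{2.5}
$$

We may assume that $m\ge1$ and that $|g|$ is maximal at $0$. Condition on all coefficients except $C_0$. Then $g_m=g(0)\,\mathcal L(C_0)+g'$, where $g'$ is fixed, $\mathcal L$ is linear, and $\mathcal L(C_0)=\iota_m$. For an independent copy $C_0'$,

$$
\mathsf E\|g(0)\mathcal L(C_0)+g'\|_\infty^\kappa\ge2^{-\kappa-1}|g(0)|^\kappa\,\mathsf E\|\mathcal L(C_0-C_0')\|_\infty^\kappa .
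$$

By (N), the affine hull of $\operatorname{supp}C_0$ contains $0$. So the supports of $C_0$ and $C_0-C_0'$ span the same subspace $E$. By compactness, $\mathsf E|b^\top(C_0-C'_0)|^\kappa\ge c|b|^\kappa$ for $b\in E$. Apply this to each coordinate of $\mathcal L$. It follows that the last expectation is at least $c$ times the $\kappa$th power of the norm of $\mathcal L|_E$, and therefore at least $c\,\mathsf E\|\mathcal L(C_0)\|_\infty^\kappa$. This proves (2.5).

By (2.5), $\mu_{m+j}\ge c\mu_m\mu_j$. Since $\Lambda(\kappa)=0$, this forces $\sup_m\mu_m\le1/c$.

Next, integrate Lemma 2.1 against $\kappa z^{\kappa-1}\mathrm dz$ and sum over $v,w\in L_{-m}$. For given $r$, each site $v$ or $w'$ occurs in a number of terms that is polynomial in $r$. By the choice of $\eta$, and since $q<\kappa$,

$$
\mathsf EV_\kappa(f_m)\le K\max_{j\le m}\mathsf E\|f_j\|^\kappa. \tag{2.6}
$$

Together with (2.4) and the Cauchy–Schwarz inequality, this gives

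$$
(\mathsf E\|\iota_m\|^\kappa)^2\le K\mu_m\max_{j\le m}\mathsf E\|\iota_j\|^\kappa .
$$

Hence $\mathsf E\|\iota_m\|^\kappa$ is bounded, and the first assertion follows from (2.1) and (2.6). Submultiplicativity gives $\mathsf E\|\iota_m\|^\kappa\ge1$, so the last display also shows that $\inf_m\mu_m>0$.

The functions $h_j(g):=j^{-1}\sum_{m<j}\mathsf E\|g_m\|^\kappa$ therefore obey the two-sided bound of the lemma. The functions $h_j^{q/\kappa}$ are subadditive, hence uniformly Lipschitz on $\ell^q$. Let $h$ be a pointwise limit along a subsequence. Since $|\mathsf Eh_j(\Pi g)-h_j(g)|\le K\|g\|^\kappa/j$, dominated convergence gives $\mathsf Eh(\Pi g)=h(g)$. $\square$

**Lemma 2.3.** *For finitely supported $f$, all $g\in\ell^q$, $j\ge0$ and $z>0$,*

$$
\sum_{|v-w|=j}\mathsf P\big(|Z^f_v|\wedge|Z^f_w|>z\big)\le Ke^{-2\eta j}z^{-\kappa},\qquad
\mathsf P(\|Z^g\|>z)\le K\|g\|^\kappa z^{-\kappa}. \tag{2.7}
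$$

*Proof.* The quantity $\gamma_m:=\sup_zz^\kappa\sum_{t(v)\ge-m}\mathsf P(|Z_v^f|>z)$ is finite by Markov's inequality. By Lemma 2.1, the first sum in (2.7), restricted to sites in $\{t\ge-m\}$, is at most $Ke^{-2\eta j}\gamma_mz^{-\kappa}$. The maximal inequality for the martingale $h(f_m)$ gives $\mathsf P(\|Z^f\|_\infty>z)\le Kz^{-\kappa}$.

The size of a set of sites is at most $(2J+1)^d$ plus the number of its pairs at distance greater than $J$. Applying this to the set of exceedances of $z$, when that set is nonempty, we get

$$
\gamma_m\le K(2J+1)^d+Ke^{-2\eta J}\gamma_m .
$$

Taking $J$ large shows that $\gamma_m$ is bounded, which proves the first inequality.

Consequently, outside an event of probability at most $Kz^{-\kappa}$, we have $|Z^\iota_v|\wedge|Z^\iota_w|\le ze^{-\eta|v-w|/\kappa}$ for all $v,w$. Choosing $v$ where $|Z^\iota|$ is maximal yields $\|Z^\iota\|\le Kz$. This is the second inequality for $g=\iota$.

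If $\|g\|=1$, then $\|Z^g\|^q$ is dominated by a convex combination of copies of $\|Z^\iota\|^q$. By Jensen's inequality and $q<\kappa$,

$$
\mathsf P(\|Z^g\|^q>2z^q)\le z^{-q}\,\mathsf E(\|Z^\iota\|^q-z^q)^+\le Kz^{-\kappa}.\qquad\square
$$

Write $\langle g,\bar X\rangle:=\sum_{v\in L_0}g(v)\bar X_v=\sum_wZ^g_w\varepsilon_w$.

**Lemma 2.4.** *For $x>0$, $m\le\infty$, $g\in\ell^q$ and all sites $v,w$,*

$$
\mathsf P(|X_v^{(m)}|>x)\le Kx^{-\kappa},\qquad \mathsf P(|\langle g,\bar X\rangle|>x)\le K\|g\|^\kappa x^{-\kappa}, \tag{2.8}
$$

$$
\mathsf P(|\bar X_v|\wedge|\bar X_w|>x)\le Kx^{-\kappa}\big(e^{-c|v-w|}+x^{-q}\big). \tag{2.9}
$$

*Proof.* By (2.2), the second probability in (2.8) is at most $\mathsf E\min(1,K\|Z^g\|^p/x^p)$. The first obeys the same bound with $g=\iota$. Now use (2.7).

For (2.9), assume $t(w)\ge t(v)$ and $r:=\lfloor|v-w|/(4d)\rfloor\ge1$, and write

$$
\bar X_w=X_w^{(r)}+\sum_{w'\le w,\ t(w')=t(w)-r}Z(w,w')\bar X_{w'} .
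$$

As in Lemma 2.1, $X_w^{(r)}$ and $W:=\sum_{w'}|Z(w,w')|$ are independent of $\bar X_v$. If $|\bar X_w|>x$, then $|X_w^{(r)}|>x/2$, or $W>e^{-c_0r}$, or $|\bar X_{w'}|>xe^{c_0r}/2$ for one of the polynomially many $w'$. The claim follows from (2.3) and (2.8). $\square$

## 3. Proof of Proposition 1.4

Fix a bounded Lipschitz function $\phi:\mathbb R^k\to\mathbb R$ that vanishes near $0$, and put

$$
G_x(g):=x^\kappa\,\mathsf E\phi(\langle g,\bar X\rangle/x),\qquad g\in\ell^q .
$$

**Step 1. Subsequential limits are harmonic.** For all small $\delta>0$,

$$
|\phi(a)-\phi(a')|\le K\delta\,\mathbb 1_{\{|a|>c\}}+K\mathbb 1_{\{|a-a'|>\delta\}}. \tag{3.1}
$$

Hence (2.8) gives

$$
|G_x(g)|\le K\|g\|^\kappa,\qquad |G_x(g)-G_x(g')|\le K\big(\delta\|g\|^\kappa+\delta^{-\kappa}\|g-g'\|^\kappa\big). \tag{3.2}
$$

So there is a sequence $x_j\to\infty$ along which $G_{x_j}$ converges, uniformly on compact sets, to a translation invariant function $H$ that also satisfies (3.2).

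We have $\langle g,\bar X\rangle=\sum_{v\in L_0}g(v)\varepsilon_v+\langle\Pi_1g,\bar X|_{L_{-1}}\rangle$, where $\bar X|_{L_{-1}}$ is independent of $\Pi_1$. The first summand has a finite $p$th moment, so (3.1) shows that $G_x(g)-\mathsf EG_x(\Pi g)\to0$. By dominated convergence, $\mathsf EH(\Pi g)=H(g)$.

**Step 2. $H$ is homogeneous of degree $\kappa$.** Let $R:=H/h$, with $R(0):=0$. For finitely supported $g$ put

$$
\Delta(g):=\mathsf E\big[h(\Pi g)(R(\Pi g)-R(g))^2\big]=\mathsf E(hR^2)(\Pi g)-(hR^2)(g).
$$

The equality holds because $h$ and $H$ are harmonic. By (2.4), $hR^2\le KV_\kappa$. Telescoping and Lemma 2.2 show that $\sum_m\mathsf E\Delta(f_m)<\infty$ for every finitely supported $f$.

Let $\lambda=s/s'$ with $s,s'\in\mathcal S$. We claim that for all $M,\delta>0$ there is $K'$ such that

$$
h(g)(R(g)-R(\lambda g))^2\le\delta h(g)+K'\big(\Delta(g)+\Delta(\lambda g)\big)
\quad\text{whenever }V_\kappa(g)\le M\|g\|_\infty^\kappa. \tag{3.3}
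$$

The functions $a^{-\kappa}H(a\,\cdot)$, $a>0$, are harmonic and satisfy (3.2) with the same constants. Our choice of $K'$ will depend on $H$ only through these constants. After scaling and translation we may therefore assume that $g$ belongs to the compact set

$$
\mathcal K:=\{g:|g(0)|=\|g\|_\infty=1,\ |g(w)|^\kappa\le Me^{-\eta|w|}\text{ for all }w\}.
$$

Let $\Pi^u$ be the operator $\Pi$ with every coefficient vector equal to $u$. It is convolution with a nonzero finitely supported sequence, so it is injective on $\ell^q\subset\ell^1$, as one sees by taking Fourier transforms. Thus $s\Pi^u\mathcal K$ is a compact set that avoids $0$. Choose a radius, independent of $g\in\mathcal K$, such that on the ball $B$ of this radius around $s\Pi^ug$ we have $h\ge c$ and the oscillation of $R$ is at most $\sqrt{\delta/3}$.

The probability of $\{\Pi g\in B\}$ is bounded below on $\mathcal K$. To see this, require the coefficient vectors in a large fixed window to be close to $su$. Independently of this event, the contribution from outside the window is small with probability at least $1/2$, by (2.1). Using $s'u$ instead of $su$ gives the same conclusion for $\{\Pi(\lambda g)\in B\}$. Therefore

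$$
\Delta(g)\ge c\operatorname{dist}(R(g),R(B))^2,\qquad \Delta(\lambda g)\ge c\operatorname{dist}(R(\lambda g),R(B))^2,
$$

and (3.3) follows.

If instead $V_\kappa(g)>M\|g\|_\infty^\kappa$, then (2.4) gives $h(g)|R(g)-R(\lambda g)|\le K\|g\|^\kappa\le KM^{-1/2}V_\kappa(g)$. Combining the two cases, we obtain for finitely supported $f$, as $m\to\infty$,

$$
|H(f)-\lambda^{-\kappa}H(\lambda f)|\le\mathsf E\big[h(f_m)|R(f_m)-R(\lambda f_m)|\big]\le\sqrt\delta\,h(f)+KM^{-1/2}+o(1).
$$

So the left side is zero, and by continuity $H(\lambda\,\cdot)=\lambda^\kappa H$ on $\ell^q$. The numbers $\lambda$ with this property form a closed group. By (N), this group is $(0,\infty)$.

**Step 3. $G_x(f)\to H(f)$ for finitely supported $f$.** Fix $j$, and let $x$ be so large that $z:=x/x_j>\|f\|_\infty$. Put

$$
\tau:=\inf\{m:\|f_m\|_\infty>z\},\qquad F:=z^{-1}f_\tau\,\mathbb 1_{\{\tau<\infty\}} .
$$

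Integrating the first inequality of (2.7), we get

$$
\sum_m\mathsf E[V_p(f_m);\tau>m]\le\mathsf EV_p(|Z^f|\wedge z)\le Kz^{p-\kappa}. \tag{3.4}
$$

Since $|(\Pi g)(w)|\le\big(\sum_i|C_{w+e_i,i}|\big)\max_i|g(w+e_i)|$, we also have $\mathsf EV_p(\Pi g)\le KV_p(g)$. Using this on the events $\{\tau>m\}\supset\{\tau=m+1\}$ yields

$$
\mathsf P(\tau<\infty)\le\mathsf EV_p(F)\le Kz^{-\kappa}. \tag{3.5}
$$

By (2.4) and (3.4), $\mathsf E[\|f_m\|^\kappa;\tau>m]\to0$. Optional stopping and homogeneity therefore give

$$
H(f)=z^\kappa\,\mathsf EH(F),\qquad h(f)=z^\kappa\,\mathsf Eh(F). \tag{3.6}
$$

On the other hand,

$$
\langle f,\bar X\rangle=\sum_{t(w)>-\tau}Z_w^f\varepsilon_w+z\langle F,\bar X|_{L_{-\tau}}\rangle,
$$

where the last term is zero if $\tau=\infty$. The field $\bar X|_{L_{-m}}$ is independent of $\Pi_1,\dots,\Pi_m$. By (2.2), (2.4) and (3.4), the first term has $p$th moment at most $Kz^{p-\kappa}$. Thus (3.1) and (2.8) imply

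$$
|G_x(f)-z^\kappa\,\mathsf EG_{x_j}(F)|\le K\delta+K\delta^{-p}x_j^{\kappa-p}.
$$

Now use (3.5), (3.6) and the bound $|G_{x_j}-H|\le KV_p^{\kappa/p}$. For every $M$,

$$
\limsup_{x\to\infty}|G_x(f)-H(f)|\le K\Big(\delta+\delta^{-p}x_j^{\kappa-p}+\sup_{V_p\le M}|G_{x_j}-H|+M^{\kappa/p-1}\Big).
$$

The supremum tends to zero as $j\to\infty$, by compactness and translation invariance. Letting then $M\to\infty$ and $\delta\to0$ proves the claim.

**Step 4. The measure $\nu$.** Let $I$ be a finite set of sites. By stationarity we may assume $t\ge1$ on $I$. Then

$$
(\bar X_v)_{v\in I}=(X_v)_{v\in I}+\langle f,\bar X\rangle,\qquad f(w):=(Z(v,w))_{v\in I}. \tag{3.7}
$$

Here $f$ is finitely supported and independent of $\bar X|_{L_0}$, and both $\|f\|$ and the $X_v$ have all moments. By (3.1), Step 3 and dominated convergence, $x^\kappa\mathsf E\phi((\bar X_v)_{v\in I}/x)\to\mathsf EH(f)$.

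As $\phi$ is arbitrary and (2.8) provides tightness, the scaled laws on $\mathbb R^I\setminus\{0\}$ converge to a measure. This measure is necessarily homogeneous, so it does not charge the sets $\{|y_v|=\delta\}$, $\delta>0$. Hence the finite measures $x^\kappa\mathsf P(\bar X/x\in\cdot\,,\,|\bar X_v|>\delta x)$ converge weakly on $\mathbb R^{\mathbb Z^d}$. Their limits agree on the overlaps of the sets $\{|y_v|>\delta\}$. They define a homogeneous, translation invariant measure $\nu$ satisfying (1.3).

By (2.9), $\nu(|y_v|\wedge|y_w|>z)\le Ke^{-c|v-w|}z^{-\kappa}$. Take $z=e^{-c|v-w|/(2\kappa)}$ and apply the Borel–Cantelli lemma in $w$. This shows that almost every $y$ with $y_v\ne0$ decays exponentially.

It remains to prove $\nu\neq0$. Take $f=\iota$ in (3.5) and (3.6). By Hölder's inequality,

$$
0<h(\iota)\le K\big(z^\kappa\mathsf P(\tau<\infty)\big)^{1-\kappa/p}.
$$

So with probability at least $cz^{-\kappa}$ there is a site $w$ with $|Z(0,w)|>z$. Since $\varepsilon_w$ is nondegenerate, $\inf_a\mathsf P(|\varepsilon_w-a|>c)\ge c$ for a small $c$. Conditioning on the coefficients and on the other innovations, we obtain $\mathsf P(|\bar X_0|>cz)\ge cz^{-\kappa}$ for large $z$. $\square$

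## 4. Proof of Proposition 1.5

Put $U_v:=(X_v,Y_v)$, and define $\bar U_v$ and $U_v^{(m)}$ in the same way. In this section and the next, $m:=\lceil\log^2n\rceil$. The variables $U^{(m)}_v$ indexed by sets at distance greater than $2m$ are independent. Only $o(N)$ sites of $T_n$ have $t(v)\le m$, and for the other sites (2.3) gives

$$
\mathsf E\min\big(1,|U_v-U_v^{(m)}|+|\bar U_v-U_v^{(m)}|\big)\le Ke^{-cm}. \tag{4.1}
$$

The right side tends to zero faster than any power of $N$.

**Lemma 4.1.** *(i) If $\varphi$ is continuous and the family $\{\varphi(U_v)\}$ is uniformly integrable, then $N^{-1}\sum_{T_n}\varphi(U_v)\xrightarrow{\mathsf P}\mathsf E\varphi(\bar U_0)$.*

*(ii) If $\kappa\in\{2,4\}$ and $\varphi$ is a homogeneous polynomial of degree $\kappa$, then*

$$
\frac1{N\log N}\sum_{T_n}\varphi(Y_v)\xrightarrow{\mathsf P}\mu(\varphi):=\int_{|y_{0\bullet}|>1}\varphi(y_{0\bullet}/|y_{0\bullet}|)\,\mathrm d\nu .
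$$

*Proof.* (i) By tightness and uniform integrability, we may assume that $\varphi$ is bounded and Lipschitz. By (4.1), we may then replace $U_v$ by $U_v^{(m)}$. The resulting average has variance $O(m^d/N)$, and its mean converges to $\mathsf E\varphi(\bar U_0)$.

(ii) Let $z_n^\kappa:=N/m^d$ and $\varphi_n(y):=\varphi(y)(1-\chi(|y|/z_n))$. By (2.8), with probability tending to one $|Y_v|^\kappa\le Nm$ throughout $T_n$. Moreover,

$$
\mathsf E\big[|Y_v|^\kappa;\ z_n^\kappa<|Y_v|^\kappa\le Nm\big]\le K\log m=o(\log N).
$$

So $\varphi$ may be replaced by $\varphi_n$. The sites with $t(v)\le m$ are negligible, because $\mathsf E|\varphi_n(Y_v)|\le K\log N$.

The supremum and the Lipschitz constant of $\varphi_n$ are $O(N)$. Thus (4.1) allows us to replace $Y_v$ by $Y_v^{(m)}$ at the other sites. After that, the variance of the sum is at most $KNm^dz_n^\kappa=KN^2$. Finally, by (1.3),

$$
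\mathsf E\varphi_n(\bar Y_0)=\int_0^{z_n}\kappa x^{\kappa-1}\,\mathsf E\big[\varphi(\bar Y_0/|\bar Y_0|);|\bar Y_0|>x\big]\,\mathrm dx+O(1)=(\mu(\varphi)+o(1))\log N.\qquad\square
$$

The next lemma excludes degenerate limits.

**Lemma 4.2.** *Let $\kappa<\infty$, let $b\in\mathbb R^d\setminus\{0\}$, and let $M$ be a $d\times d$ matrix. Neither of the following functions vanishes $\nu$-almost everywhere:*

$$
\text{(i) }\ (b^\top y_{0\bullet})(u^\top y_{0\bullet}),\qquad\qquad
\text{(ii) }\ b^\top\Psi(y)+\operatorname{tr}(M\Gamma(y)).
$$

*Proof.* Work under the probability measure $\nu(\,\cdot\mid|y_0|>1)$. Passing to the limit in (3.7) shows that on $\{t\ge1\}$ the field is generated by $y_v=C_v^\top y_{v\bullet}$. Here the $C_v$ have their original law and are independent of the lower part $(y_v)_{t(v)\le0}$.

Fix a typical lower part, and put $g^0_v:=u^\top y_{v\bullet}$ for $v\in L_1$. Then $g^0\in\ell^q$, and $g^0\ne0$ by injectivity of convolution. As in Step 2 of Section 3, the support in $\ell^q$ of the conditional law of $y|_{L_1}$ contains $(s_vg^0_v)_{v\in L_1}$ for every bounded family $s_v\in\mathcal S$. By (N), the set $\mathcal S$ has at least three elements.

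(i) Choose $w$ with $g^0_w\neq0$ and $i$ with $b_i\ne0$, and put $v:=w+e_i$. If the function (i) vanished, then by translation invariance and continuity $(b^\top y_{v\bullet})(u^\top y_{v\bullet})$ would vanish on the above support. But it is a quadratic polynomial in $s_w$ with leading coefficient $b_iu_i(g_w^0)^2\neq0$, so it cannot have three zeros.

(ii) Suppose that this function vanishes. In terms of $g:=y|_{L_1}$, this means that

$$
\text{const}+\sum_{v\in L_1}g_v\,b^\top y_{v\bullet}+Q(g)=0\quad\text{almost surely}, \tag{4.2}
$$

where $Q$ is a quadratic form depending on the coefficients in $\{t\ge2\}$. The solution $y^g$ of the recursion started from $g$ is linear in $g$ and satisfies $\mathsf E\|y^g\|^q\le K\|g\|^q$. So $Q$ is continuous in probability on $\ell^q$, and (4.2) holds for every $g$ in the support.

For $g=(s_vg_v^0)$, the left side of (4.2) has degree at most two in each $s_v$. Hence (4.2) remains true when finitely many $s_v$ are arbitrary real numbers and the others equal a fixed element of $\mathcal S$. By continuity, it holds when a single $s_w$ is arbitrary and all the others are zero.

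The coefficient of $s_w$ now gives $(b^\top y_{w\bullet})(u^\top y_{w\bullet})=0$ for all $w\in L_1$. Take $w=e_1,\dots,e_d$, and use homogeneity and translation invariance of $\nu$. We find that the function (i) vanishes almost everywhere on $\{y_{0\bullet}\ne0\}$, which contradicts the first part. $\square$

The two limits in Proposition 1.5 follow from Lemma 4.1 and (2.3). The vector $\bar Y_0$ is the sum of $(\varepsilon_{-e_1},\dots,\varepsilon_{-e_d})^\top$ and an independent vector, so $\Sigma$ is positive definite. For $\Sigma_*$ this follows from Lemma 4.2(i). $\square$

## 5. Proof of Proposition 1.6

Order the sites of $T_n$ layer by layer. Then the $\zeta_vY_v$ are martingale differences, with conditional covariance matrices $(1+Y_v^\top\Omega Y_v)Y_vY_v^\top$.

**Proof of (i).** By Lemma 4.1, the sum of these matrices divided by $N$ converges in probability to $\Xi$ if $\kappa>4$. Divided by $N\log N$, it converges to $\Xi_*$ if $\kappa=4$. The sum of the conditional fourth moments is at most

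$$
K\max_{T_n}(1+|Y_v|^4)\sum_{T_n}(1+|Y_v|^4).
$$

By (2.3), (2.8) and Lemma 4.1, this is $o_{\mathsf P}(N^2)$ in the first case and $O_{\mathsf P}(N^2\log N)$ in the second. So the conditional Lindeberg condition holds, and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives both limits.

Clearly $\Xi\ge\Sigma$. By (N), $u$ lies in the range of $\Omega$, so $y^\top\Omega y\ge c(u^\top y)^2$. Hence $\Xi_*$ is positive definite by Lemma 4.2(i). $\square$

Now let $\kappa<4$ and $a_n:=N^{1/\kappa}$. If $\Phi,\psi\ge0$ and $\Phi$ is translation invariant, then translation invariance of $\nu$ gives

$$
\int\Phi(y)\sum_v\psi(y_{v+\cdot})\,\nu^*(\mathrm dy)=\int\Phi\psi\,\mathrm d\nu. \tag{5.1}
$$

In particular, $\nu$ and $\nu^*$ have the same translation invariant null sets.

**Lemma 5.1.** *If $\varphi:\mathbb R^{d+1}\to\mathbb R^k$ is continuous and vanishes near $0$, then*

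$$
\sum_{v\in T_n}\varphi(U_v/a_n)\xrightarrow{\mathcal D}\sum_j\sum_v\varphi\big(y^{(j)}_v,y^{(j)}_{v\bullet}\big).
$$

*Proof.* On either side, the expected number of arguments of norm greater than $z$ is at most $Kz^{-\kappa}$, by (2.8) and (5.1). We may therefore assume that $\varphi$ is Lipschitz with compact support, and that $k=1$.

Cover all but $o(N)$ sites of $T_n$ by translates of a cube $B$ of side $m^2$, contained in $T_n\cap\{t>m\}$ and at mutual distances greater than $2m$. With probability tending to one, the uncovered sites contribute nothing. Use (4.1) to pass to $U^{(m)}$, which makes the cubes independent, and then to $\bar U$ within each cube. It remains to prove that

$$
\frac N{|B|}\,\mathsf E\big(e^{\mathrm iS_B(\bar X/a_n)}-1\big)\to\int\big(e^{\mathrm iS_{\mathbb Z^d}}-1\big)\mathrm d\nu^*,
\qquad S_B(y):=\sum_{v\in B}\varphi(y_v,y_{v\bullet}). \tag{5.2}
$$

Choose $\delta>0$ such that $\varphi=0$ on $[-2\delta,2\delta]^{d+1}$. Put $B^+:=B\cup\bigcup_i(B-e_i)$ and

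$$
I_{B,w}(y):=\frac{\chi(|y_w|/\delta)\,(e^{\mathrm iS_B(y)}-1)}{\max\big(1,\sum_{v\in B^+}\chi(|y_v|/\delta)\big)} .
$$

Then $e^{\mathrm iS_B}-1=\sum_{w\in B^+}I_{B,w}$ and $\mathsf E|I_{B,w}(\bar X/a_n)|\le K/N$.

Fix $J$. For all but $o(|B|)$ of these sites $w$, the ball $B_J(w)$ of radius $J$ around $w$ lies in $B$. For such $w$ we have $I_{B,w}=I_{B_J(w),w}$, unless $|y_w|\wedge|y_v|>\delta$ for some $v\in B^+$ with $|v-w|\ge J$. By (2.9), for $y=\bar X/a_n$ this exception has probability at most

$$
KN^{-1}\big(e^{-cJ}+|B|a_n^{-q}\big)=KN^{-1}\big(e^{-cJ}+o(1)\big).
$$

By (1.3), $N\,\mathsf EI_{B_J(0),0}(\bar X/a_n)\to\int I_{B_J(0),0}\,\mathrm d\nu$. Letting $J\to\infty$, we see that the left side of (5.2) tends to $\int I_{\mathbb Z^d,0}\,\mathrm d\nu$. By (5.1), this equals the right side. $\square$

**Proof of (ii).** Let $D_{n,\delta}:=\sum_{T_n}\chi(|Y_v|/(\delta a_n))\zeta_vY_v$. By Lemma 5.1,

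$$
a_n^{-2}D_{n,\delta}\xrightarrow{\mathcal D}D^\delta:=\sum_j\Psi_\delta(y^{(j)}).
$$

The truncation is predictable, so (2.8) gives

$$
a_n^{-4}\,\mathsf E|D_n-D_{n,\delta}|^2\le Ka_n^{-4}\sum_{T_n}\mathsf E\big[1+|Y_v|^4;|Y_v|\le2\delta a_n\big]\le K\big(a_n^{\kappa-4}+\delta^{4-\kappa}\big).
$$

Hence the laws of $D^\delta$ form a Cauchy family in the Prokhorov metric as $\delta\to0$, and $a_n^{-2}D_n$ converges in distribution to their limit $D$.

By homogeneity of $\nu^*$, the sum of $k$ independent copies of $D^\delta$ is distributed as $k^{2/\kappa}D^{\delta k^{-1/\kappa}}$. So $D$ is strictly $\kappa/2$-stable. For $b\neq0$, Fatou's lemma, Lemma 4.2(ii) and homogeneity give

$$
|\mathsf Ee^{\mathrm ib^\top D}|\le\exp\Big(-\int(1-\cos b^\top\Psi)\,\mathrm d\nu^*\Big)<1 .
$$

By stability and compactness of the unit sphere, $|\mathsf Ee^{\mathrm ib^\top D}|\le\exp(-c|b|^{\kappa/2})$. Thus $D$ has a density. $\square$

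**Proof of (iii).** For $\kappa<2$ we have $\int\min(1,y_0^2)\,\mathrm d\nu<\infty$. So (5.1) shows that $\sum_{j,v}(y_v^{(j)})^2<\infty$ almost surely. Hence the series

$$
(A,D)=\sum_j\big(\Gamma(y^{(j)}),\Psi(y^{(j)})\big)
$$

converges absolutely, and its sum is strictly $\kappa/2$-stable by homogeneity.

Truncate $A_n$ in the same way as $D_n$. By (2.8), the part removed has expected norm at most $K\delta^{2-\kappa}a_n^2$. Applying Lemma 5.1 to the truncated pair and letting $\delta\to0$ proves the joint convergence.

Let $E$ be the linear span of the support of the Lévy measure of $(A,D)$. As in (ii), the pair has a density on $E$. By Lemma 4.2(ii), a linear functional that vanishes on $E$ cannot involve the second component. So $E=E'\times\mathbb R^d$ for some space of matrices $E'$, and $D$ has a conditional density given $A$.

Finally, fix $b\ne0$. By Lemma 4.2(i), the cone $\{b^\top\Gamma b>0\}$ has positive $\nu^*$-measure, and by homogeneity this measure is infinite. So $b^\top Ab>0$ almost surely. Splitting the Poisson process, write $A$ as a sum of $d$ independent positive semidefinite matrices with the same property. Each summand almost surely reduces the kernel of the preceding partial sum, unless that kernel is already trivial. Hence $A$ is positive definite. $\square$

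## 6. Proofs of Theorems 1.2 and 1.3

**Proof of Theorem 1.2.** (i) For nonnegative coefficients $\Lambda(1)=\log\varrho$. By convexity, $\kappa=1$ will follow once we show that $\Lambda(1/2)<0$. The other assertions are then consequences of Theorem 1.1. The argument for $\Lambda(1/2)<0$ is that of Comets, Shiga and Yoshida (2003) and Comets and Vargas (2006), adapted to our weights.

Let $M_m:=\sum_w\iota_m(w)$ and, on $\{M_m>0\}$, let $\pi:=\iota_m/M_m$. Then $M_{m+1}=M_m(1+W)$, where

$$
W:=\sum_w\pi(w)(C_{w,1}+C_{w,2}-1)\ge-1 .
$$

The variables in brackets are i.i.d., centred, independent of $\iota_m$, and nondegenerate by (N). Put $I:=\sum_w\pi(w)^2$. Given $\iota_m$, we have $\mathsf EW=0$, $\mathsf EW^2=cI$ and $\mathsf EW^3\le KI$. The inequality $\sqrt{1+x}\le1+x/2-x^2/(8+4x)$ and the Cauchy–Schwarz inequality give, still conditionally,

$$
\mathsf E\sqrt{1+W}\le1-\frac{(\mathsf EW^2)^2}{\mathsf E[W^2(8+4W)]}\le1-cI .
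$$

The function $\mathsf E\iota_m$ is a binomial distribution. By Hoeffding's inequality, it has mass at most $2e^{-2m^{1/3}}$ outside some set $J$ of at most $3m^{2/3}$ sites. Moreover,

$$
I\ge\frac{1-2\pi(J^c)}{3m^{2/3}},\qquad \sqrt{M_m}\,\pi(J^c)\le\Big(\sum_{w\notin J}\iota_m(w)\Big)^{1/2}.
$$

It follows that

$$
\mathsf E\sqrt{M_{m+1}}\le(1-cm^{-2/3})\,\mathsf E\sqrt{M_m}+Ke^{-m^{1/3}},
$$

and so $\mathsf E\sqrt{M_m}\le Ke^{-cm^{1/3}}$. Thus $\mathsf E\sum_w\iota_m(w)^{1/2}\le(m+1)\mathsf E\sqrt{M_m}<1$ for large $m$. The left side is submultiplicative, by (2.1) with $q=s=1/2$. Hence $\Lambda(1/2)<0$.

(ii) The model is stable for $\varrho<1$ because $\Lambda(1)<0$, and for $\varrho=1$ by (i). By Theorem 1.1, in a stable model $\widehat\varrho_n$ is consistent exactly when $\kappa\ge2$, that is, when $\Lambda(2)\le0$.

Let $\bar\Pi:=\mathsf E\Pi$, and let $\xi^{(j)}$ be the restriction of the field $\xi$ to $L_{-j}$. Then

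$$
\iota_m=\bar\Pi^m\iota+\sum_{j<m}\bar\Pi^{m-j}\big((\xi^{(j)}-1)\iota_j\big).
$$

The contributions of different sites are orthogonal. Therefore $b_m:=\mathsf E\sum_w\iota_m(w)^2$ satisfies

$$
b_m=\psi_m+\operatorname{Var}(\xi)\sum_{j<m}b_j\psi_{m-j},\qquad
\psi_m:=\sum_{i=0}^m\binom mi^2\alpha^{2i}\beta^{2(m-i)} .
$$

With $\psi(z):=\sum_m\psi_mz^m$ and $z>0$, the series $\sum_mb_mz^m$ thus converges if and only if $\operatorname{Var}(\xi)(\psi(z)-1)<1$. Its radius of convergence is $e^{-\Lambda(2)}$. So $\Lambda(2)\le0$ is equivalent to $\operatorname{Var}(\xi)(\psi(1)-1)\le1$.

For $\varrho\ge1$ we have $\psi_m\ge1/(m+1)$, so $\psi(1)=\infty$. For $\varrho<1$ the classical identity

$$
\sum_{i,j\ge0}\binom{i+j}i^2x^iy^j=\big((1-x-y)^2-4xy\big)^{-1/2}
$$

gives $\psi(1)=\sigma_{\alpha,\beta}^2$. $\square$

**Proof of Theorem 1.3.** We have $\widetilde\theta_n-\theta=\widetilde A_n^{-1}\sum\omega_v\zeta_vY_v$. The summands are martingale differences bounded in norm by $|C_v-\theta|+|\varepsilon_v|$, so the Lindeberg condition holds.

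Put $\bar\omega:=(1+|\bar Y_0|^2)^{-1}$. By Lemma 4.1(i), $\widetilde A_n/N\xrightarrow{\mathsf P}\Sigma_\omega:=\mathsf E(\bar\omega\bar Y_0\bar Y_0^\top)$. By the same lemma, both the averaged conditional covariance matrices and $N^{-1}\sum\omega_v^2\zeta_v^2Y_vY_v^\top$ converge in probability to

$$
\Xi_\omega:=\mathsf E\big(\bar\omega^2(1+\bar Y_0^\top\Omega\bar Y_0)\bar Y_0\bar Y_0^\top\big).
$$

These matrices are positive definite, since $\bar Y_0$ is not concentrated on a hyperplane. The martingale central limit theorem gives the first assertion, with $\widetilde V=\Sigma_\omega^{-1}\Xi_\omega\Sigma_\omega^{-1}$.

Replacing $\zeta_v$ by the fitted residual changes $\omega_v\zeta_vY_v$ by at most $|\widetilde\theta_n-\theta|$, uniformly in $v$. Hence $N\widetilde V_n\xrightarrow{\mathsf P}\widetilde V$. $\square$
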